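\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Ls}{\mathcal{L}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\title{From Neural Collapse to Zipf's Law:\\ The Optimal Last Layer Has a $1/k$ Spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Neural collapse (NC) predicts that the class means in the last layer of a trained classifier have a flat spectrum. S\'uken\'ik, Lampert and Mondelli showed that a low-rank solution beats deep neural collapse in the deep unconstrained features model (DUFM) with ReLU activations. This left open what the optimum looks like, and even whether its last layer is collapsed. We prove that the spectrum of the optimal last layer is a power law with exponent exactly one. Consider the square loss, any fixed depth $L\ge2$, and $K\to\infty$ classes, with a regularization for which the optimum beats the zero network by a constant. Then, at every global minimizer, the $k$-th principal direction of the features carries a fraction $k^{-1}K^{-o(1)}$ of their energy, simultaneously for all $k$ up to a constant multiple of $K$. The same law holds for solutions within a constant factor of the optimal loss, for networks trained end-to-end on well-conditioned inputs, and for long-tailed class sizes. Thus, weight decay and ReLU create a power law from inputs and labels whose spectra are flat. The proof rests on an inequality, valid for every ReLU network at every width, which shows that a network of small norm cannot have a large gap in its feature spectrum.
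\end{abstract}

\section{Introduction}

If a regularized deep network does not prefer neural collapse, what does it prefer instead? Neural collapse (NC) \cite{papyan} is the standard description of the last layer of a trained classifier. The samples of each class share one feature vector (NC1), these vectors form an orthogonal frame or a simplex (NC2), and the classifier is aligned with them (NC3). This geometry is optimal in the unconstrained features model \cite{mixon,fang,zhu,tirer}. Its multi-layer version, deep neural collapse (DNC), is optimal in the deep unconstrained features model (DUFM) when the layers are linear \cite{dang} or when there are two classes \cite{sukenik23}.

S\'uken\'ik, Lampert and Mondelli \cite{slm} discovered that this picture breaks down for deep ReLU models with many classes. They used strongly regular graphs to build a low-rank solution whose loss is smaller than that of DNC. Comparing two candidates, however, does not describe the optimum, and their own experiments found solutions better than both. These experiments also showed uneven singular values in the last layer. This suggests that even the original, single-layer NC2 property fails, a claim that \cite{slm} leaves unproved.

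In this work, \textit{we identify the spectrum that replaces neural collapse}. Let $K$ be the number of classes, and let $s_1\ge s_2\ge\dots$ be the singular values of the last layer's features at any global minimizer of the $L$-layer DUFM. For every fixed $L\ge2$, as long as the optimal loss stays away from that of the zero network, we prove that
\begin{equation}\label{eq:intro}
\frac1k\,\exp\Big(-\mathcal O\big((\log K)^{\frac{L+1}{L+4}}\big)\Big)\;\le\;\frac{s_k^2}{\sum_i s_i^2}\;\le\;\frac1k
\end{equation}
for all $k$ up to a constant multiple of $K$. The two sides differ by a factor $K^{o(1)}$. Hence, on a log-log plot with both axes divided by $\log K$, the spectrum converges to a straight line of slope $-1$, whereas NC2 predicts slope $0$. In particular, the condition number of the class means is at least $K^{1/2-o(1)}$, and no correction of rank $K^{1-\epsilon}$ restores orthogonality. The alignment NC3 is reversed: the classifier responds least to the directions in which the features vary most.

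The upper bound in \eqref{eq:intro} holds for any matrix, so the content is the lower bound. The loss does not directly ask for it. The labels require about $K$ usable directions, and the low-rank bias favors a few dominant ones. Both demands would be met by a few spikes on top of a flat bulk. We show that \textit{a ReLU network of small norm cannot produce such a spectrum}: in order to put energy beyond its $k$-th singular direction, it has to put energy at every earlier scale. This is a deterministic inequality (Theorem~\ref{thm:nogap}), with no assumption on the weights, the inputs or the widths.

For this reason, the law is robust. It holds for solutions that are optimal only up to a constant factor, and for end-to-end training with standard weight decay on well-conditioned data. It also holds, with the same exponent, when the class sizes decay as $c^{-\beta}$ for any $\beta<2$. Spectra close to $1/k$ have been measured in the visual cortex \cite{stringer} and in deep networks \cite{ghosh}. Our result gives a mechanism that provably selects this exponent without any power law in the data.

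\section{Related work}\label{sec:related}

\paragraph{Neural collapse and low-rank bias.} For the square loss and balanced classes, the optimal features have equal non-zero singular values in the one-layer model \cite{tirer} and in the deep linear model \cite{dang}. Thus, both depth and non-linearity are needed for \eqref{eq:intro}. For two layers joined by a ReLU, \cite{tirer} proves orthogonality under the assumption that the ReLU preserves the nuclear norm at the optimum; our result shows that this assumption fails for large $K$. The closest work to ours is \cite{slm}. We borrow from it the idea of carrying non-negative low-rank features through the network and restoring full rank with the last ReLU, as well as an argument that exchanges samples within a class. For the cross-entropy loss, \cite{garrod} shows that DNC is sub-optimal and that the optima of very deep linear models are nearly low-rank, while \cite{garrod26} studies gradient flow in the deep linear model. On the positive side, NC is approximately optimal in very deep normalized residual architectures \cite{sukenik25}. None of these works determines the spectrum of a non-collapsed optimum of a ReLU model.

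\paragraph{Power-law spectra.} Stringer et al.\ \cite{stringer} observed a $1/k$ spectrum in neural recordings and proved that the spectrum of a smooth code cannot decay more slowly. Related measurements and regularizers for artificial networks appear in \cite{nassar,ghosh}. Two-sided estimates are known for prescribed distributions of weights and inputs. Uniformly random ReLU features on the sphere $S^d$ have exponent $1+3/d$ \cite{bach}, and random polynomial features inherit the exponent of Gaussian power-law inputs \cite{paquette}; see also \cite{maloney}. The effect of training on such exponents is studied in \cite{nakamuta}. In our setting, nothing is known about the weights except that they nearly minimize a non-convex objective.

\paragraph{Rational approximation.} Newman \cite{newman} showed that rational functions approximate $|t|$ far better than polynomials do. This fact has been applied to ReLU networks \cite{telgarsky,boulle}, and the device of clearing a positive denominator is familiar from complexity theory \cite{brs}. Rational functions also yield \emph{upper} bounds on singular values \cite{bt}. We use them to obtain \emph{lower} bounds, which calls for a different approximant: its error has to be small after weighting by the denominator.

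\section{Preliminaries}\label{sec:prelim}

We use the setting of \cite{slm}. Except in Section~\ref{sec:general}, there are $K$ classes with $n$ samples each, $N=Kn$, and the labels are $Y=I_K\otimes\mathbf 1_n^T$. Given features $H_1\in\R^{d_1\times N}$ and weights $W_l\in\R^{d_{l+1}\times d_l}$ with $d_{L+1}=K$, we set $\tilde H_{l+1}=W_lH_l$ and $H_{l+1}=\sigma(\tilde H_{l+1})$ for $1\le l<L$, where $\sigma$ is the ReLU. The output is $W_LH_L$. We write $h_j^l$ for the $j$-th column of $H_l$, and $M_l\in\R^{d_l\times K}$ for the matrix of its class means.

\paragraph{Feature spectrum.} The operator, Frobenius and nuclear norms are $\norm{\cdot}_\op$, $\norm{\cdot}_F$ and $\norm{\cdot}_*$. The Euclidean norm of a vector is $\norm{\cdot}$, and $\circ$ is the entry-wise product.

\begin{definition}\label{def:spectrum}
Let $s_1(H)\ge s_2(H)\ge\dots$ be the singular values of a matrix $H\neq0$, padded with zeros. The \emph{normalized spectrum} and the \emph{tail} of $H$ are
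\[
p_k(H)=\frac{s_k(H)^2}{\norm{H}_F^2},\qquad \tau_k(H)=\Big(\sum_{i\ge k}s_i(H)^2\Big)^{1/2}.
\]
\end{definition}

The $p_k$ are non-increasing and sum to one, so $p_k\le1/k$. Under NC1, we have $p_k(H_L)=p_k(M_L)$. In a model without biases, NC2 says that $p_k(M_L)=1/K$ for all $k\le K$, and NC3 says that $W_L\propto M_L^T$.

\paragraph{Deep unconstrained features model.} The output $H_1$ of the backbone is treated as a free variable.

\begin{definition}[\cite{sukenik23,slm}]\label{def:dufm}
Given $\lambda_0,\dots,\lambda_L>0$, the $L$-DUFM is the minimization over $\theta=(H_1,W_1,\dots,W_L)$ of
\begin{equation}\label{eq:dufm}
\Ls(\theta)=\frac1{2N}\norm{W_LH_L-Y}_F^2+\frac{\lambda_0}2\norm{H_1}_F^2+\sum_{l=1}^L\frac{\lambda_l}2\norm{W_l}_F^2 .
\end{equation}
We denote the minimum by $\Ls^*$. For $\gamma\ge1$, we call $\theta$ \emph{$\gamma$-optimal} if $\Ls(\theta)\le\gamma\Ls^*$.
\end{definition}

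The minimum is attained, since $\Ls$ is continuous and coercive. The zero network has loss $1/2$.

\section{Optimal features follow a \texorpdfstring{$1/k$}{1/k} law}\label{sec:main}

\paragraph{Intuitive explanation of the power law.} By homogeneity, weight decay penalizes the product of the norms of the layers. The part of this product that is spent on the features is
\begin{equation}\label{eq:Gamma}
\Gamma=\norm{H_1}_F\prod_{l=1}^{L-1}\norm{W_l}_F,\qquad\text{which satisfies}\qquad \norm{H_L}_F\le\Gamma .
\end{equation}
To output a matrix of rank $K$, the classifier has to invert the small singular values of $H_L$. Thus, an optimal network makes the tail $\tau_{K/2}(H_L)$ large compared to $\Gamma$. It can get within a power of $\log K$ of $\Gamma$, by encoding the classes as binary strings in dimension $\mathcal O(\log K)$ and letting the last ReLU threshold Hamming distances. This efficiency forces the pre-activations $\tilde H_L$ to be close to a matrix of rank $R$, with $R$ a power of $\log K$.

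Now think of $\sigma(\tilde H_L)$ as a series of entry-wise polynomials in $\tilde H_L$. The terms of degree $j$ occupy at most about $R^j$ directions. Because of the kink of the ReLU, the energy decays slowly with $j$. If every multiplicative window of indices receives comparable energy, then $p_k\approx1/k$. For random weights, this heuristic corresponds to an expansion in spherical harmonics. For an unknown optimizer there is no such expansion, and the difficulty is to exclude cancellations that would empty some of the windows.

\paragraph{Main result.} The following theorem holds for any $n$ and any regularization parameters.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that the following holds. Let $K,L\ge2$, $d_L\ge K$, and $d_l\ge14\log_2K$ for $1\le l<L$. Let $\theta$ be a $\gamma$-optimal solution of the $L$-DUFM, let $\eta\in(0,1)$, and set
\[
\Delta=CL\,\eta^{-\frac2{L+4}}\,(\gamma\log K)^{\frac{L+1}{L+4}}.
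\]
Then,
\begin{equation}\label{eq:law}
\frac{e^{-\Delta}}{k}\le p_k(H_L)\le\frac1k\qquad\text{for all }\;1\le k\le\big(1-\eta-2\Ls(\theta)\big)K .
\end{equation}
Moreover, if this range of $k$ is non-empty, then the pre-activations satisfy
\begin{equation}\label{eq:pre}
p_k(\tilde H_l)\le\frac{(C\gamma\log K)^{L+1}}{\eta^2k^2}\qquad\text{for all }k\ge1\text{ and }2\le l\le L .
\end{equation}
\end{theorem}

For fixed $L,\gamma,\eta$, we have $e^{\Delta}=K^{o(1)}$. In words, the spectrum of every pre-activation decays at least as fast as $1/k^2$, up to logarithms, and the last ReLU turns it into $1/k$. Some loss in the lower bound is unavoidable, since the harmonic series diverges.

The proof also gives $\Ls^*\le CL\,(nK^2\prod_l\lambda_l)^{1/(L+1)}\log K$. Therefore, if $n\prod_l\lambda_l=o(K^{-2}(\log K)^{-L-1})$, the law covers any fixed proportion, smaller than one, of the spectrum. The next statement needs only $\Ls^*\le0.499$, which is implied by the assumption $\Ls_{DNC}<0.499$ on the loss of the DNC solution made in the asymptotic result of \cite{slm}.

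\begin{corollary}\label{cor:nc}
Fix $L\ge2$, and consider a sequence of $L$-DUFM problems with $K\to\infty$, widths as in Theorem~\ref{thm:main}, and $\Ls^*\le0.499$. The following holds uniformly over all global minimizers and all $1\le k\le K/2000$.
\begin{itemize}
\item[(i)] $s_k(M_L)^2/s_1(M_L)^2=k^{-1}K^{o(1)}$. The same is true after subtracting the global mean from the class means.
\item[(ii)] $s_k(M_L)\ge(K/k)^{1/2}K^{-o(1)}s_K(M_L)$. In particular, the condition number of $M_L$ is at least $K^{1/2-o(1)}$.
\item[(iii)] If $u_k$ is the $k$-th left singular vector of $M_L$, then $\norm{W_Lu_k}/\norm{W_Lu_1}=k^{1/2}K^{o(1)}$.
\end{itemize}
\end{corollary}

Part \emph{(i)} excludes both the orthogonal frame and the simplex. Part \emph{(ii)} shows that the DNC2 metric of \cite{slm} diverges polynomially in the last layer, and that it still does so after discarding the top $K^{1-\epsilon}$ directions. Part \emph{(iii)} is the opposite of NC3, under which $\norm{W_Lu_k}$ would be proportional to $s_k(M_L)$.

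The proof of Theorem~\ref{thm:main} first compares $\theta$ with the Hamming construction, which gives $(\Gamma/\tau_k(H_L))^2=\mathcal O((\log K)^{L+1})$. This is the only use of optimality. The lower bound then follows from the inequality of the next section. The complete argument is in Appendix~\ref{app:main}.

\section{ReLU networks cannot skip a spectral scale}\label{sec:nogap}

For a general matrix with $K$ columns, a large tail $\tau_k$ only implies $s_k\ge\tau_k/\sqrt K$, as the tail may be spread over all the remaining directions. For the features of a ReLU network, $K$ can be replaced by $k$, at a cost that depends only on the depth and on the ratio $\Gamma/\tau_k$.

\begin{theorem}\label{thm:nogap}
There is an absolute constant $C$ such that the following holds. Let $L\ge2$, let $H_1,W_1,\dots,W_{L-1}$ be arbitrary matrices of compatible sizes, and let $\Gamma$ be as in \eqref{eq:Gamma}. Then, for every $k\ge1$ with $\tau_k(H_L)>0$,
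\begin{equation}\label{eq:nogap}
s_k(H_L)\;\ge\;\frac{\Gamma}{\sqrt k}\,\exp\bigg(-CL\Big(\frac{\Gamma}{\tau_k(H_L)}\Big)^{\frac2{L+4}}\bigg).
\end{equation}
\end{theorem}

The value of the exponent matters. We apply the theorem with $\Gamma/\tau_k=\mathcal O((\log K)^{(L+1)/2})$, so any exponent of at least $2/(L+1)$ would give nothing.

\medskip
\noindent\textit{Proof sketch:} Consider first a single ReLU. Write $\sigma(Z)=A+B$, where $A$ contains the top $k-1$ singular directions, so that $\norm B_\op=s_k$. By duality, it suffices to find a test matrix that correlates with $B$ and has nuclear norm not much larger than $\norm A_*$. Suppose that the entries of $Z$ are inner products of unit vectors. Then, entry-wise multiplication by $Z$ does not increase the nuclear norm, so $P(Z)-Q(Z)\circ A$ is an admissible test matrix for any power series $P,Q$ with moderate coefficients. If $P/Q\approx\sigma$, this matrix is close to $Q(Z)\circ B$, which correlates with $B$ as soon as $Q\ge1$. We construct $P,Q$ with weighted error $(Q\sigma-P)^2/Q=\mathcal O(\delta^2)$ and with coefficients of total size $\exp(\delta^{-1/3})$.

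For a deep network, we first group the samples into $e^{\mathcal O(L\xi)}$ cells, in which the normalized inputs to the last ReLU layer vary by at most $\xi^{-(L-2)/2}$. In each cell, we remove a rank-one matrix that accounts for the neurons far from their kink, and we use the one-layer argument with $\delta\approx\xi^{-3}$. The total cost is $e^{\mathcal O(L\xi)}$ and the squared error is $\xi^{-(L+4)}\Gamma^2$. Matching the latter with $\tau_k^2$ gives \eqref{eq:nogap}. The full proof is in Appendix~\ref{app:nogap}. \qed

\section{The law survives end-to-end training and class imbalance}\label{sec:general}

Since Theorem~\ref{thm:nogap} applies to any network, we can drop both the unconstrained features and the balance of the classes. Let the class sizes be $n_1\ge\dots\ge n_K=n\ge1$, and let $N=\sum_cn_c$. Let $Y\in\R^{K\times N}$ contain the one-hot labels, and set $\bar Y=\diag(n_c^{-1/2})\,Y$, which has orthonormal rows.

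\begin{definition}\label{def:e2e}
Let $X\in\R^{d_0\times N}$ be the training data, and let $H_1=\phi(W_0X)$, where $\phi$ is either the ReLU or the identity. The \emph{end-to-end problem} is the minimization over $\theta=(W_0,\dots,W_L)$ of
\[
\Ls(\theta)=\frac1{2N}\norm{W_LH_L-Y}_F^2+\sum_{l=0}^L\frac{\lambda_l}2\norm{W_l}_F^2,
\]
with $\Ls^*$ and $\gamma$-optimality defined as before. We call the problem \emph{$(\kappa,b,\beta)$-regular} if
\begin{itemize}
\item[(a)] there is a matrix $V$ with $VX=\bar Y$ and $\norm V_\op\norm X_\op\le\kappa$;
\item[(b)] $n_c\le b\,n\,(K/c)^\beta$ for every class $c$.
\end{itemize}
\end{definition}

The $L$-DUFM is the $(1,1,0)$-regular problem with $X=I_N$ and $\phi$ the identity. Condition \emph{(a)} holds for any labels if $X$ has full column rank and condition number at most $\kappa$, by taking $V=\bar YX^+$. For instance, i.i.d.\ standard Gaussian inputs with $d_0\ge4N$ satisfy it with $\kappa=7$, with probability at least $1-2e^{-N/8}$ \cite{ds}. Condition \emph{(b)} with $\beta=1$ covers class frequencies that follow Zipf's law.

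\begin{theorem}\label{thm:general}
For every $\beta\in[0,2)$, there is a constant $C_\beta$ such that the following holds. Consider a $(\kappa,b,\beta)$-regular problem with $K$, $L$ and $d_1,\dots,d_L$ as in Theorem~\ref{thm:main}. Let $\theta$ be $\gamma$-optimal, let $\eta\in(0,1)$, and set
\[
\Omega=\frac{b\kappa^2}{\eta^2}\,(C_\beta\gamma\log K)^{L+1}.
\]
Then, with $C$ the constant of Theorem~\ref{thm:nogap},
\[
\frac1k\exp\big(-2CL\,\Omega^{\frac1{L+4}}\big)\le p_k(H_L)\le\frac1k\qquad\text{for all }\;1\le k\le(1-\eta)K-\frac{2N}{n}\Ls(\theta).
\]
If this range is non-empty, then also $p_k(\tilde H_l)\le\Omega/k^2$ for all $k\ge1$ and $2\le l\le L$.
\end{theorem}

As $\Ls^*\to0$ when the weight decay vanishes, the range contains all $k\le(1-2\eta)K$ for any sufficiently weak regularization. The exponent does not depend on $\beta$. This is in contrast with the one-layer unconstrained features model, which amounts to soft-thresholding the singular values of $Y$. There, $s_k^2$ is proportional to $\sqrt{n_k}$ in the limit of weak regularization, so the features simply inherit the exponent $\beta/2$ from class sizes $n_c\propto c^{-\beta}$.

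\section{Within-class variability collapses up to a sign}\label{sec:nc1}

To pass from the features to the class means in Corollary~\ref{cor:nc}, we need NC1 in the last layer, which was proved in \cite{slm}. Combining the exchange argument of that paper with the standard balancedness of consecutive linear layers gives a shorter proof, along with information on all the earlier layers.

\begin{proposition}\label{prop:nc1}
Consider any global minimizer of the $L$-DUFM, with $L\ge2$ and arbitrary widths. If the samples $i$ and $j$ belong to the same class, then $h_i^1=\pm h_j^1$ and $h_i^L=h_j^L$.
\end{proposition}

Thus, each class has at most two distinct feature vectors in any layer, and the power law is entirely due to the geometry of the class means. We do not exclude the minus sign. It is the only remaining case of the question, raised in \cite{slm}, of whether variability collapse holds in all layers. The proof is in Appendix~\ref{app:nc1}.

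\section{Conclusion}

For deep ReLU networks with weight decay and many classes, the optimal last layer keeps the within-class collapse of NC, but its spectrum is a power law with exponent one. The low-rank bias compresses the pre-activations, the labels force the last ReLU to expand them to full rank, and this expansion cannot skip any intermediate scale. The exponent depends neither on the fixed depth, nor on the widths, nor on the decay rate $\beta<2$ of the class sizes.

Our results concern the square loss and its near-optimal solutions, and they do not say which solution gradient descent finds. They are also asymptotic: the factor $K^{o(1)}$ decays slowly on the logarithmic scale, and we make no numerical claim for datasets with few classes. We leave open whether this factor can be reduced to a power of $\log K$, how the very smallest singular values behave, and what the spectrum becomes when the depth is comparable to $\log K$.

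\appendix

\section{Proofs}

We repeatedly use the inequalities $\norm{AB}_*\le\norm A_F\norm B_F$ and $\langle A,B\rangle\le\norm A_\op\norm B_*$.

\subsection{Optimal features follow a \texorpdfstring{$1/k$}{1/k} law}\label{app:main}

Theorem~\ref{thm:main} is the case $X=I_N$, $\phi=\mathrm{id}$, $(\kappa,b,\beta)=(1,1,0)$ of Theorem~\ref{thm:general}, so we prove the latter. The proof uses Lemma~\ref{lem:construction} below and Theorem~\ref{thm:nogap}, which is proved independently in Appendix~\ref{app:nogap}. Throughout, $\rho=\lfloor\log_2K\rfloor+1\le2\log_2K$.

\begin{proof}[Proof of Theorem~\ref{thm:general}]
\textbf{Step 1: The product of the norms is small.} Let $(W_0^\circ,\dots,W_L^\circ)$ be the network of Lemma~\ref{lem:construction}, which fits the labels exactly. Multiplying its layers by positive numbers with product one changes neither its output nor the product of its norms. Thus, we may assume that $\lambda_l\norm{W_l^\circ}_F^2$ is the same for all $l$, which gives
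\begin{equation}\label{eq:optloss}
\Ls^*\le\frac{L+1}2\Big(\prod_{l=0}^L\lambda_l\norm{W_l^\circ}_F^2\Big)^{\frac1{L+1}}.
\end{equation}
(Together with the lemma, this gives the bound on $\Ls^*$ quoted in Section~\ref{sec:main}.) By the AM--GM inequality, $\Ls(\theta)$ is at least the right-hand side of \eqref{eq:optloss} with $W_l$ in place of $W_l^\circ$. Since $\Ls(\theta)\le\gamma\Ls^*$ and $\norm{H_1}_F\le\norm{W_0}_F\norm X_\op$, we obtain
\begin{equation}\label{eq:product}
\Gamma^2\norm{W_L}_F^2\le\norm X_\op^2\prod_{l=0}^L\norm{W_l}_F^2\le\gamma^{L+1}\norm X_\op^2\prod_{l=0}^L\norm{W_l^\circ}_F^2\le c_\beta\,b\kappa^2\,nK^2\,(7\gamma\rho)^{L+1}.
\end{equation}

\textbf{Step 2: The tail is large.} Fix $k$ in the stated range. Write $H_L=A+B$, where $A$ is a best approximation of rank at most $k-1$, so that $\norm B_F=\tau_k(H_L)$. Let $W'=\diag(\sqrt{n/n_c})\,W_L$. As $n\le n_c$, we have $\norm{W'}_F\le\norm{W_L}_F$ and
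\[
\norm{W'H_L-\sqrt n\,\bar Y}_F^2\le\norm{W_LH_L-Y}_F^2\le2N\Ls(\theta).
\]
Let $\Pi$ be the orthogonal projector in $\R^K$ onto the complement of the column space of $W'A$. Its rank is at least $K-k$. Using that $\bar Y$ has orthonormal rows, we get
\[
2N\Ls(\theta)\ge\norm{\Pi W'B-\sqrt n\,\Pi\bar Y}_F^2\ge n(K-k)-2\sqrt n\,\langle W'B,\Pi\bar Y\rangle\ge n(K-k)-2\sqrt n\,\norm{W_L}_F\,\tau_k(H_L).
\]
By the assumption on $k$, this implies $\norm{W_L}_F\,\tau_k(H_L)\ge\eta\sqrt nK/2$. In particular, $\tau_k(H_L)>0$. Combining with \eqref{eq:product} and choosing $C_\beta$ large enough, we conclude that
\begin{equation}\label{eq:tail}
\Big(\frac{\Gamma}{\tau_k(H_L)}\Big)^2\le\frac{4c_\beta\,b\kappa^2}{\eta^2}(7\gamma\rho)^{L+1}\le\Omega .
\end{equation}

\textbf{Step 3: The spectrum.} Theorem~\ref{thm:nogap}, \eqref{eq:tail} and $\norm{H_L}_F\le\Gamma$ give the lower bound on $p_k(H_L)$. The upper bound holds for every matrix. For the pre-activations, note that
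\[
\norm{\tilde H_l}_*\le\norm{W_{l-1}}_F\norm{H_{l-1}}_F\le\norm{H_1}_F\prod_{i=1}^{l-1}\norm{W_i}_F,\qquad\norm{H_L}_F\le\norm{\tilde H_l}_F\prod_{i=l}^{L-1}\norm{W_i}_F .
\]
Hence, $\norm{\tilde H_l}_*/\norm{\tilde H_l}_F\le\Gamma/\norm{H_L}_F\le\sqrt\Omega$, by \eqref{eq:tail} with $k=1$. The claim follows from $k\,s_k(\tilde H_l)\le\norm{\tilde H_l}_*$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:nc}]
By Proposition~\ref{prop:nc1}, $H_L=M_L\otimes\mathbf 1_n^T$. Theorem~\ref{thm:main} with $\gamma=1$ and $\eta=0.001$ gives $e^{-\Delta}/k\le p_k(M_L)\le1/k$ for all $k\le K/1000$, where $\Delta=o(\log K)$. This proves the first claim of \emph{(i)}. Together with $p_K(M_L)\le1/K$, it also proves \emph{(ii)}. The centered matrix $\bar M=M_L(I-\mathbf 1\mathbf 1^T/K)$ satisfies $\norm{\bar M}_F\le\norm{M_L}_F$. It differs from $M_L$ by a matrix of rank at most one, so $s_k(\bar M)\ge s_{k+1}(M_L)$. Thus, $e^{-\Delta}/(2k)\le p_k(\bar M)\le1/k$ for $k\le K/2000$, which completes \emph{(i)}.

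For \emph{(iii)}, write $s_i=s_i(M_L)$ and $\mu=K\lambda_L$. The optimal classifier is the ridge regression solution $W_L=M_L^T(M_LM_L^T+\mu I)^{-1}$, so $\norm{W_Lu_k}=s_k/(s_k^2+\mu)$. The fit term and the penalty on $W_L$ add up to $\frac1{2K}\sum_{i=1}^K\frac{\mu}{s_i^2+\mu}$. Keeping only the terms with $i\ge k$ and using $K-k\ge0.999K$, we get
\[
0.499\ge\Ls^*\ge\frac{0.999}2\cdot\frac{\mu}{s_k^2+\mu}.
\]
Therefore, $1/999\le s_k\norm{W_Lu_k}\le1$, and \emph{(iii)} follows from \emph{(i)}.
\end{proof}

It remains to construct the competitor used in Step 1.

\begin{lemma}\label{lem:construction}
Under the assumptions of Theorem~\ref{thm:general}, there are weights $W_0,\dots,W_L$ with $W_LH_L=Y$ and
\[
\norm X_\op^2\prod_{l=0}^L\norm{W_l}_F^2\le c_\beta\,b\kappa^2\,nK^2\,(7\rho)^{L+1},
\]
where $c_\beta$ depends only on $\beta$.
\end{lemma}

\begin{proof}
\textbf{Blocks.} Let $a_0=1$ and $a_j=2^{2j+1}$ for $j\ge1$, so that $4\le a_{j+1}/a_j\le8$. Let $J$ be the largest integer with $a_0+\dots+a_J\le K$. Take one block of each size $a_0,\dots,a_J$, and split the remainder, which is smaller than $a_{J+1}$, greedily into blocks of these sizes. Each size is then used between one and eight times. Since $J+1\le\rho/2$, there are at most $4\rho$ blocks. Assign the classes $1,\dots,K$ to the blocks in increasing order of block size, and let $K_p$ be the size of block $p$. A block of size $a_j$ with $j\ge1$ comes after one of size $a_{j-1}$. Hence, every class $c$ in block $p$ satisfies $c\ge K_p/8$, and
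\begin{equation}\label{eq:blocks}
n_c\le bn\,(8K/K_p)^\beta,\qquad\qquad\sum_p(K_p/K)^\epsilon\le\frac8{1-4^{-\epsilon}}\quad\text{for all }\epsilon>0 .
\end{equation}

\textbf{Codes.} Write $K_p=2^{r_p}$. Set $\vartheta_p=q+1$ if $r_p=2q+3$, and $\vartheta_p=-1$ if $r_p=0$. Label the classes $c$ of block $p$ by the distinct strings $x_c\in\{0,1\}^{r_p}$, padded with zeros to length $\rho$. Let $e_p$ be the standard basis vector indexed by the block, and define
\[
f_c=\big(x_c,\;\mathbf 1-x_c,\;\sqrt\rho\,e_p,\;\sqrt\rho\big),\qquad
w_c=\big(\mathbf 1-x_c,\;x_c,\;\sqrt\rho\,e_p,\;-(\rho+\vartheta_p)/\sqrt\rho\big).
\]
These vectors have dimension $D\le7\rho\le14\log_2K$, and they satisfy $f_c\ge0$, $\norm{f_c}^2=3\rho$ and $\norm{w_c}^2\le6\rho$. For $c$ in block $p$ and $c'$ in block $p'$,
\[
\langle w_c,f_{c'}\rangle=\dist(x_c,x_{c'})-\vartheta_p-\rho\,\mathbf 1\{p\ne p'\},
\]
where $\dist$ is the Hamming distance. As $r_p\le\rho-1$ for all $p$, this distance is at most $\rho-1$, so the inner product is non-positive when $p\ne p'$. Hence, the matrix $(\sigma(\langle w_c,f_{c'}\rangle))_{c,c'}$ is block diagonal. Its block $F_p$ is the scalar $1$ if $r_p=0$, and it is the matrix of Lemma~\ref{lem:hamming} otherwise. In both cases,
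\begin{equation}\label{eq:Finv}
\norm{F_p^{-1}}_\op^2\le8\rho/K_p ,
\end{equation}
where we used $K_p=8\cdot4^q$ and $2(q+1)\le\rho$ in the second case.

\textbf{Weights.} Let $\zeta=(2+\beta)/4$ and $t_p=(K/K_p)^{\zeta/2}$. Let $U,U'\in\R^{D\times K}$ have columns $t_pf_c$ and $t_pw_c$, respectively, and let $F=\sigma(U'^TU)$, which is block diagonal with blocks $t_p^2F_p$. Set
\[
W_0=UV,\qquad W_1=\dots=W_{L-2}=I_D,\qquad W_{L-1}=U'^T,\qquad W_L=\diag(\sqrt{n_c})\,F^{-1},
\]
padded with zeros to the given widths. Since $W_0X=U\bar Y$ is non-negative, $H_1=\dots=H_{L-1}=U\bar Y$. Each column of $\bar Y$ is a positive multiple of a basis vector, so $H_L=F\bar Y$ and $W_LH_L=Y$. By \eqref{eq:blocks} and \eqref{eq:Finv},
\begin{align*}
\max\{\norm U_F^2,\norm{U'}_F^2\}&\le6\rho\sum_pK_pt_p^2=6\rho K\sum_p(K_p/K)^{1-\zeta},\\
\norm{W_L}_F^2&\le\sum_pK_p\cdot bn\Big(\frac{8K}{K_p}\Big)^\beta\cdot\frac{8\rho}{t_p^4K_p}=8^{1+\beta}\,bn\rho\sum_p(K_p/K)^{2\zeta-\beta}.
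\end{align*}
The exponents $1-\zeta$ and $2\zeta-\beta$ are positive because $\beta<2$, so both sums are bounded in terms of $\beta$ alone. Finally, $\norm X_\op\norm{W_0}_F\le\kappa\norm U_F$ and $\norm{I_D}_F^2\le7\rho$. Multiplying these bounds proves the claim.
\end{proof}

\begin{lemma}\label{lem:hamming}
Let $q\ge0$ be an integer and $r=2q+3$. Every eigenvalue of the symmetric matrix $\big(\sigma(\dist(x,x')-q-1)\big)_{x,x'\in\{0,1\}^r}$ has absolute value at least $2^q/\sqrt{2(q+1)}$.
\end{lemma}

\begin{proof}
We use the classical diagonalization of the Hamming scheme by Krawtchouk polynomials \cite{ms}. Let $f(w)=\sigma(w-q-1)$, and let $[y^w]$ extract the coefficient of $y^w$. The characters $x\mapsto(-1)^{\langle x,z\rangle}$ form an eigenbasis. If $z$ has $j$ ones, the eigenvalue is
\[
\mu_j=\sum_wf(w)\,[y^w](1-y)^j(1+y)^{r-j}.
\]
For any polynomial $\pi$, summation by parts gives
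\[
\sum_wf(w)\,[y^w]\big((1-y)\pi\big)=\sum_w\big(f(w)-f(w+1)\big)\,[y^w]\pi .
\]
Applying this once, we get $|\mu_1|=\sum_{w\ge q+1}\binom{2q+2}{w}\ge2^{2q+1}$. Also, $\mu_0\ge|\mu_1|$ because $f\ge0$. For $j\ge2$, we apply it twice. Since $f(w)-2f(w+1)+f(w+2)=\mathbf 1\{w=q\}$, we obtain
\[
\mu_{i+2}=\mathcal K_q(i)\quad\text{for }0\le i\le m:=2q+1,\qquad\text{where }\;\mathcal K_w(i)=[y^w](1-y)^i(1+y)^{m-i}.
\]
We have $\binom mi\mathcal K_q(i)=\binom mq\mathcal K_i(q)$, as both sides are the sum of $(-1)^{\langle x,z\rangle}$ over the pairs $x,z\in\{0,1\}^m$ of weights $i$ and $q$. Moreover, $\mathcal K_i(q)=[y^i](1-y^2)^q(1+y)=\pm\binom q{\lfloor i/2\rfloor}$. Therefore,
\[
|\mu_{i+2}|=\binom mq\Big/R_i,\qquad\text{where }\;R_i=\binom mi\Big/\binom q{\lfloor i/2\rfloor}.
\]
Since $R_i=R_{m-i}$ and $m$ is odd, it suffices to consider even $i$. A direct computation gives $R_{2a+2}/R_{2a}=(2q+1-2a)/(2a+1)$, so $R_{2a}$ is largest at $a=\lceil q/2\rceil$. As $\binom mq$ is the largest binomial coefficient of order $m$, we conclude that $|\mu_{i+2}|\ge\binom q{\lceil q/2\rceil}$. This is at least $2^q/\sqrt{2(q+1)}$, trivially for $q=0$ and otherwise by the standard estimate $2\binom{2a-1}{a}=\binom{2a}a\ge4^a/(2\sqrt a)$.
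\end{proof}

\subsection{ReLU networks cannot skip a spectral scale}\label{app:nogap}

\begin{proof}[Proof of Theorem~\ref{thm:nogap}]
By positive homogeneity, we may assume that $H_1,W_1,\dots,W_{L-1}$ have unit Frobenius norm. Then, $\Gamma=1$ and $\tau:=\tau_k(H_L)\le\norm{H_L}_F\le1$. Set
\[
\xi=\tau^{-\frac2{L+4}}\ge1,\qquad R=\lceil2\xi\rceil\le3\xi,\qquad\nu=\xi^{-\frac{L-2}2}\le1 .
\]

\textbf{Step 1: Partition into cells.} We use a layer-by-layer covering, as in norm-based generalization bounds \cite{bft}. Since $\sigma$ is $1$-Lipschitz, Lemma~\ref{lem:cover} shows that $h\mapsto\sigma(W_lh)$ maps any ball of radius $\epsilon$ into a union of $8^R$ balls of radius $\epsilon\sqrt{2/R}\le\epsilon\,\xi^{-1/2}$. Hence, the image of the unit ball under the first $L-2$ layers is covered by $m\le8^{R(L-2)}$ balls of radius $\nu$, with centers $v_1,\dots,v_m$. (For $L=2$, this is the unit ball itself.)

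Let $\omega_j=\norm{h_j^1}$, so that $\sum_j\omega_j^2=1$. By homogeneity, the samples can be partitioned into cells $I_1,\dots,I_m$ such that
\[
h_j^{L-1}=\omega_j(v_g+y_j),\qquad\norm{y_j}\le\nu,\qquad\text{for all }j\in I_g .
\]
A superscript $(g)$ denotes the restriction of a matrix to the columns in $I_g$, or of the vector $\omega$ to the entries in $I_g$. Empty cells are ignored.

\textbf{Step 2: Each cell is a ReLU of small nuclear norm, up to rank one.} Fix a cell $g$. Write $W=W_{L-1}$, denote its rows by $w_i$, and let $z=Wv_g$. Let $\hat z_i$ be the point of the interval $[-\nu\norm{w_i},\nu\norm{w_i}]$ closest to $z_i$, and note that $\norm{\hat z}\le\nu$. For every $|t|\le\nu\norm{w_i}$,
\[
\sigma(z_i+t)=\sigma(\hat z_i+t)+\sigma(z_i-\hat z_i).
\]
Indeed, if $z_i$ lies above the interval, all three arguments are non-negative; if it lies below, all three are non-positive; and otherwise $\hat z_i=z_i$. Taking $t=\langle w_i,y_j\rangle$, we get
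\[
H_L^{(g)}=\sigma(Z_g)+G_g,\qquad G_g=\sigma(z-\hat z)\,(\omega^{(g)})^T,
\]
where $Z_g$ has columns $\omega_j(\hat z+Wy_j)$ for $j\in I_g$. Thus,
\[
\norm{Z_g}_*\le\norm{\hat z}\,\norm{\omega^{(g)}}+\norm W_F\Big(\sum_{j\in I_g}\omega_j^2\norm{y_j}^2\Big)^{1/2}\le2\nu\norm{\omega^{(g)}}\le2 .
\]
The matrix $G_g$ has rank at most one and satisfies $0\le G_g\le H_L^{(g)}$ entry-wise. Hence, $\norm{G_g}_*=\norm{G_g}_F\le1$.

\textbf{Step 3: Summing over the cells.} Write $H_L=A+B$, where $A$ is the truncation of the SVD to the top $k-1$ terms. Then, $\norm B_F=\tau$ and $\norm{B^{(g)}}_\op\le\norm B_\op=s_k(H_L)$. The matrix $A^{(g)}$ has rank less than $k$ and Frobenius norm at most one, so $\norm{A^{(g)}}_*\le\sqrt k$. We apply Lemma~\ref{lem:matrix} to the decomposition $\sigma(Z_g)=(A^{(g)}-G_g)+B^{(g)}$. As $\norm{Z_g}_*+\norm{A^{(g)}-G_g}_*\le4\sqrt k$, we obtain, for every $\delta>0$,
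\[
\norm{B^{(g)}}_F^2\le8e^{\delta^{-1/3}}\sqrt k\,s_k(H_L)+4c_0\delta^2\nu^2\norm{\omega^{(g)}}^2 .
\]
Summing over $g$ gives
\[
\tau^2\le8m\,e^{\delta^{-1/3}}\sqrt k\,s_k(H_L)+4c_0\delta^2\nu^2 .
\]
Choose $\delta=(8c_0)^{-1/2}\xi^{-3}$. The last term then equals $\xi^{-(L+4)}/2=\tau^2/2$, and therefore
\[
\sqrt k\,s_k(H_L)\ge\frac1{16}\,\xi^{-(L+4)}\;8^{-3(L-2)\xi}\;e^{-(8c_0)^{1/6}\xi}\ge e^{-CL\xi}
\]
for an absolute constant $C$. This is \eqref{eq:nogap}.
\end{proof}

We now prove the lemmas used above, starting with the one-layer inequality.

\begin{lemma}\label{lem:matrix}
Let $Z,A,B$ be matrices of the same size with $\sigma(Z)=A+B$, and let $c_0$ be the constant of Lemma~\ref{lem:scalar}. Then, for every $\delta>0$,
\[
\norm B_F^2\le2e^{\delta^{-1/3}}\,\norm B_\op\big(\norm Z_*+\norm A_*\big)+c_0\delta^2\norm Z_*^2 .
\]
\end{lemma}

\begin{proof}
Take an SVD $Z=U\Sigma V^T$ with $\Sigma$ square. Write the rows of $U\Sigma^{1/2}$ as $\alpha_ix_i$ and the rows of $V\Sigma^{1/2}$ as $\alpha'_jy_j$, where $\alpha_i,\alpha'_j\ge0$ and $x_i,y_j$ are unit vectors. Set $E_{ij}=\alpha_i\alpha'_j$ and $T_{ij}=\langle x_i,y_j\rangle$. Since $\norm\alpha^2=\norm{\alpha'}^2=\norm Z_*$, we have
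\[
Z=E\circ T,\qquad\sigma(Z)=E\circ\sigma(T),\qquad\norm E_F=\norm E_*=\norm Z_* .
\]

We recall Schur's inequality $\norm{T\circ S}_*\le\norm S_*$, valid for every matrix $S$. For $S=uv^T$, it holds because $T\circ S$ is the product of the matrix with rows $u_ix_i$ and the matrix with columns $v_jy_j$, whose Frobenius norms are $\norm u$ and $\norm v$. The general case follows from the SVD of $S$ and the triangle inequality.

Let $P,Q$ be the power series of Lemma~\ref{lem:scalar}, applied entry-wise, and define the test matrix $\Phi=P(T)\circ E-Q(T)\circ A$. Applying Schur's inequality repeatedly to each term of the two series gives
\begin{equation}\label{eq:test}
\norm\Phi_*\le e^{\delta^{-1/3}}\big(\norm Z_*+\norm A_*\big).
\end{equation}
We claim that $B_{ij}^2\le2B_{ij}\Phi_{ij}+c_0\delta^2E_{ij}^2$ for all $i,j$. If $E_{ij}>0$, this is \eqref{eq:scalar} with $t=T_{ij}$ and $a=A_{ij}/E_{ij}$, multiplied by $E_{ij}^2$. If $E_{ij}=0$, then $B_{ij}=-A_{ij}$ and $\Phi_{ij}=Q(T_{ij})B_{ij}$, so the claim follows from $Q\ge1$. Summing over all entries gives
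\[
\norm B_F^2\le2\langle B,\Phi\rangle+c_0\delta^2\norm Z_*^2\le2\norm B_\op\norm\Phi_*+c_0\delta^2\norm Z_*^2,
\]
and \eqref{eq:test} concludes the proof.
\end{proof}

\begin{lemma}\label{lem:scalar}
There is an absolute constant $c_0>0$ with the following property. For every $\delta>0$, there are real power series $P,Q$ converging on all of $\R$, such that $Q\ge1$ on $\R$, the absolute values of the coefficients of each series sum to at most $e^{\delta^{-1/3}}$, and
\begin{equation}\label{eq:scalar}
\big(\sigma(t)-a\big)^2\le2\big(\sigma(t)-a\big)\big(P(t)-aQ(t)\big)+c_0\delta^2\qquad\text{for all }t,a\in\R .
\end{equation}
\end{lemma}

\begin{proof}
We use the algebraic form of Newman's approximant \cite{newman}, with his polynomial replaced by an entire function of order $1/3$. Define
\[
\psi(x)=360\sum_{j\ge0}\frac{x^j}{(3j+6)!},\qquad P(t)=t\,\psi(t/\delta),\qquad Q(t)=\psi(t/\delta)+\psi(-t/\delta).
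\]
The series $Q$ contains only even powers, with positive coefficients, and $Q(0)=1$. Hence, $Q\ge1$. The coefficients of $P$ and of $Q$ are non-negative and sum to at most $2\psi(1/\delta)$. Since $(3j+6)!\ge720\,(3j)!$, we have $2\psi(1/\delta)\le\sum_j\delta^{-j}/(3j)!\le e^{\delta^{-1/3}}$.

Next, let $\epsilon(t)=Q(t)\sigma(t)-P(t)$. Considering the two signs of $t$ separately gives $\epsilon(t)=|t|\,\psi(-|t|/\delta)$. Therefore,
\[
\frac{\epsilon(t)^2}{Q(t)}=\delta^2\chi(|t|/\delta),\qquad\text{where }\;\chi(x)=\frac{x^2\psi(-x)^2}{\psi(x)+\psi(-x)} .
\]
We show that $c_0:=\sup_{x\ge0}\chi(x)$ is finite. As $\chi$ is continuous on $[0,\infty)$, it suffices to consider $x\to\infty$. Let $\mathcal E(x)=\sum_{j\ge0}x^j/(3j)!$, so that $x^2\psi(x)=360\,(\mathcal E(x)-1-x/6)$. Averaging the exponential over the cube roots of unity gives
\[
\mathcal E(u^3)=\tfrac13\big(e^u+2e^{-u/2}\cos(\sqrt3\,u/2)\big)\qquad\text{for all }u\in\R .
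\]
Thus, for $x=u^3\to\infty$, we have $x^2\psi(-x)=\mathcal O(e^{u/2})$ and $x^2(\psi(x)+\psi(-x))\sim120\,e^u$. It follows that
\[
\chi(x)=\frac{\big(x^2\psi(-x)\big)^2}{x^2\big(\psi(x)+\psi(-x)\big)}=\mathcal O(1).
\]

Finally, let $s=\sigma(t)-a$. Then, $P-aQ=Qs-\epsilon$. Using $2s\epsilon\le Qs^2+\epsilon^2/Q$, we get
\[
2s\,(P-aQ)=2Qs^2-2s\epsilon\ge Qs^2-\epsilon^2/Q\ge s^2-c_0\delta^2,
\]
which is \eqref{eq:scalar}.
\end{proof}

The last lemma is a standard entropy bound for ellipsoids.

\begin{lemma}\label{lem:cover}
Let $\norm W_F\le1$, and let $R\ge1$ be an integer. The image of the unit ball under $W$ is covered by at most $8^R$ balls of radius $\sqrt{2/R}$.
\end{lemma}

\begin{proof}
In the basis of left singular vectors, a point of the image has coordinates $s_i(W)x_i$ with $\norm x\le1$. The coordinates with $i>R$ have Euclidean norm at most $s_{R+1}(W)\le R^{-1/2}$, and we replace them by zero. The remaining coordinates have $\ell_1$ norm at most one, by the Cauchy--Schwarz inequality. We round them towards zero to multiples of $1/R$, which causes a Euclidean error of at most $R^{-1/2}$. The two errors are orthogonal, so the total error is at most $\sqrt{2/R}$. The rounded point is determined by a vector in $\mathbb Z^R$ of $\ell_1$ norm at most $R$, and there are at most $2^R\binom{2R}R\le8^R$ such vectors.
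\end{proof}

\subsection{Within-class variability collapses up to a sign}\label{app:nc1}

\begin{proof}[Proof of Proposition~\ref{prop:nc1}]
Let $x=h_i^1$ and $y=h_j^1$. For fixed weights, the objective \eqref{eq:dufm} is, up to a constant, a sum of functions of the individual columns of $H_1$, and these functions coincide within a class. Hence, $x$ and $y$ minimize the same function. Replacing the $i$-th column by $y$ therefore gives a second global minimizer with the same weights.

For a symmetric matrix $S$, the path $t\mapsto(W_1e^{-tS},e^{tS}H_1)$ leaves $W_1H_1$ unchanged. Along this path, only the penalty varies, and it is smooth in $t$. Setting its derivative at $t=0$ to zero for all $S$ shows that every global minimizer satisfies
\[
\lambda_0H_1H_1^T=\lambda_1W_1^TW_1 .
\]
Subtracting these identities for the two minimizers gives $xx^T=yy^T$, that is, $x=\pm y$.

If $x=0$, then $y=0$ and there is nothing left to prove. Otherwise, let $c$ be the common class, and let $r_i=W_Lh_i^L-e_c$ and $r_j=W_Lh_j^L-e_c$ be the residuals. Since $\norm x=\norm y$ and both columns are optimal, $\norm{r_i}=\norm{r_j}$. This common norm is non-zero: if $r_i=0$, then replacing $x$ by $(1-t)x$ would increase the fit term by $\mathcal O(t^2)$ and decrease the penalty by an amount of order $t$. The objective is smooth in $W_L$, and its gradient with respect to $W_L$ vanishes at both minimizers. Subtracting the two gradients gives $r_i(h_i^L)^T=r_j(h_j^L)^T$. Multiplying each side from the left by its transpose and dividing by $\norm{r_i}^2$, we get $h_i^L(h_i^L)^T=h_j^L(h_j^L)^T$. As both vectors are non-negative, $h_i^L=h_j^L$.
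\end{proof}

\end{document}
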